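# Smooth extension of admissible functions in weighted coupled cell networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An admissible function of a weighted coupled cell network is obtained by evaluating an oracle component, a rule that gives the response of a cell to every finite in-neighborhood. We ask which smooth admissible functions come from *smooth* oracle components. There are both differential and topological obstructions. For real weights of arbitrary sign, we show that a function extends exactly when it has finitely many smooth basis components, and that it suffices to extend it to in-neighborhoods of a bounded size. The main tool is an explicit interpolation formula. It replaces any smooth oracle component, exactly on a given network, by a smooth one of finite coupling order. When no weights cancel, the extendable functions are the smooth functions of finitely many additive couplings. Finally, we determine the finitely generated weight monoids for which such a replacement is always possible.

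**Key words.** Coupled cell networks, Admissibility, Smooth extension, Kergin interpolation

**AMS subject classifications.** 34A34, 41A05, 41A63, 58C25

## 1. Introduction

The theory of coupled cell networks (CCNs) [11] studies the dynamics that are compatible with a given graph. Sequeira, Aguiar and Hespanha [15] extended it to edge weights in a commutative monoid. In their formalism a cell is modeled by an *oracle component*, which is defined on all finite in-neighborhoods and is unchanged when two edges carrying the same state are merged. In [16], oracle components of finite coupling order were decomposed into independent *basis components*. Those of infinite order were approached only through limits.

Stability and bifurcation theory need smoothness, which can be required in two places. One can ask that the admissible function on the network be smooth, or that the oracle component behind it be smooth. These requirements are different, and this paper is about the gap between them:

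*Which smooth admissible functions are evaluations of smooth oracle components?*

For unweighted networks, the related problem of lifting smooth vector fields from a quotient was studied by Dias and Stewart [9], and it disappears in the multi-arrow formalism [11]. The closest work on the weighted problem is algebraic and concerns the power sums $\sum_i w_iz_i^j$. The first-order conditions that they satisfy, and the finite generation of their algebra when no weights cancel, are known [7, 17, 18]. Berele [2], answering a question from [3], proved that every sufficiently long product of them is a combination of shorter products. This bounds the order of polynomial oracle components on a fixed cell. It does not apply to a sigmoid of the total input, or to a general smooth rule.

We combine Berele's recursion with Kergin interpolation [13, 14]. The new step is to let each interpolation node depend on the integration variables that precede it. The remainder then vanishes on all configurations of a cell at once.

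In Section 2 we recall the formalism and define extendability.

In Section 3 we exhibit constraints that a smooth oracle component imposes on its evaluations.

In Section 4 we prove the main result. On any finite network, every smooth oracle component agrees exactly with one that has finitely many smooth basis components. We give formulas for them and characterize the optimal order. For Euclidean state spaces, measurability in the weights is enough.

In Section 5 we characterize the extendable functions. When no weights cancel, a theorem of Bierstone and Milman [4] turns this into a test on Taylor series, a weighted counterpart of Glaeser's theorem on symmetric functions [10]. When weights cancel, no such test exists in general.

In Section 6 we show that, among finitely generated monoids, the main result holds precisely for $\mathbb N_0^r\times\mathbb Z^s$.

## 2. Weighted CCNs and smoothness

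### 2.1. Input measures

We fix one cell type, with state manifold $\mathbb X_0$ and real outputs. Its in-neighbors have states in a manifold $\mathbb X$, and the weights lie in a commutative monoid $\mathcal M$, written additively. Remark 4.6 treats several input types.

Let $[n]=\{1,\dots,n\}$. For $\phi\in[n]^k$ we write $\mathbf x_\phi=(x_{\phi(1)},\dots,x_{\phi(k)})$. For real weights, $w^\phi=w_{\phi(1)}\cdots w_{\phi(k)}$.

**Definition 2.1** ([16]). An **oracle component** is a real function $\hat f(x;\mathbf w,\mathbf x)$ of $x\in\mathbb X_0$, $\mathbf w\in\mathcal M^n$ and $\mathbf x\in\mathbb X^n$, for all $n\ge0$, that is unchanged by:

1. permuting the inputs $(w_i,x_i)$;
2. merging two inputs with the same state and adding their weights;
3. deleting an input of weight zero.

A function with these properties that is defined only for $n\le m$ is said to be **truncated at $m$**. In both cases, the three rules say that the function depends only on $x$ and on the **input measure**
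$$\mu=\sum_i w_i\delta_{x_i}.$$
We therefore also write $\hat f(x;\mu)$. The state $x$ acts as a parameter, and we will freely add further parameters to it.

**Definition 2.2.** An oracle component is **state-smooth** if it is $C^\infty$ in $(x,\mathbf x)$ for each fixed $\mathbf w$. For $\mathcal M=\mathbb R$, it is **smooth** if it is $C^\infty$ in $(x,\mathbf w,\mathbf x)$ for each $n$. It is **regular** in either of the following cases:

- **(R1)** $\mathcal M=\mathbb R$, the manifold $\mathbb X$ is arbitrary, and $\hat f$ is smooth.
- **(R2)** $\mathcal M=\mathbb R$ or $\mathbb Z$, $\mathbb X=\mathbb R^d$, and $\hat f$ is state-smooth and Borel in $\mathbf w$ for fixed states.

### 2.2. Admissibility and extendability

Networks are finite. A cell $c$ of the fixed type has $n_c$ in-neighbors, with nonzero weights $\mathbf w_c$. Let $\mathbb D_c$ be the joint state space of $c$ and its in-neighbors. This is $\mathbb X_0\times\mathbb X^{n_c}$, or the submanifold $x=x_i$ of it when $c$ is its own $i$th in-neighbor. Let $\mathbb D$ be the disjoint union of the $\mathbb D_c$.

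**Definition 2.3.** A function $f\colon\mathbb D\to\mathbb R$ is **admissible** if it is the evaluation of an oracle component, that is, $f=\hat f(\,\cdot\,;\mathbf w_c,\,\cdot\,)$ on every $\mathbb D_c$. For $\mathcal M=\mathbb R$, it is **extendable** if $\hat f$ can be chosen smooth.

### 2.3. Basis components

By [16, Section 4.3], the oracle components of coupling order at most $N$ are those of the form
$$\hat f(x;\mathbf w,\mathbf x)=\sum_{k=0}^N\sum_{\phi\in[n]^k}B_k(x;\mathbf w_\phi,\mathbf x_\phi),\tag{2.1}$$
with $B_k$ additive in each weight. The $k$th basis component is $k!$ times the symmetrization of $B_k$. For real weights, a smooth $B_k$ equals $w_1\cdots w_k$ times a smooth **kernel** $K_k(x;y_1,\dots,y_k)$, and (2.1) reads
$$\hat f(x;\mu)=\sum_{k=0}^N\int K_k(x;\mathbf y)\,d\mu^{\otimes k}(\mathbf y).\tag{2.2}$$

## 3. Hidden constraints

We begin with the smallest case.

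**Example 3.1.** Take $\mathbb X=\mathbb R$ and a cell with weights $(1,2)$. The input measure determines $(x_1,x_2)$, so every function $f(x_1,x_2)$ is admissible. If $f$ is extendable, splitting the second edge gives $f=g(x_1,x_2,x_2)$ with $g$ smooth and symmetric. Hence $\partial_2f=2\partial_1f$ at $x_1=x_2$. In particular, $f=x_1$ is not extendable. □

The general constraint is a form of the relation between the two derivatives of a function of a measure used in mean field games [8]. Here it follows from edge merging. In case (R1), write
$$\mathsf D_y\hat f(x;\mu)=\frac{d}{d\epsilon}\Big|_{\epsilon=0}\hat f(x;\mu+\epsilon\delta_y).$$

**Lemma 3.2.** *Let $\hat f$ be regular, and define the covector*
$$\Lambda(x,y;\mu)=d_{y'}\hat f(x;\mu+\delta_{y'}-\delta_y)\big|_{y'=y}.$$
*Then*
$$d_{x_i}\hat f(x;\mathbf w,\mathbf x)=w_i\,\Lambda(x,x_i;\mu).\tag{3.1}$$
*In case (R1), the one-form $y\mapsto\Lambda(x,y;\mu)$ is the differential of $y\mapsto\mathsf D_y\hat f(x;\mu)$.*

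*Proof.* For $u\in\mathcal M$, let $a(u)$ be the differential at $y'=y$ of $\hat f(x;\mu+u(\delta_{y'}-\delta_y))$. Differentiate
$$\hat f\big(x;\mu+u(\delta_{y'}-\delta_y)+v(\delta_{y''}-\delta_y)\big)$$
along $y'=y''$ at the point $y$. The chain rule gives $a(u+v)=a(u)+a(v)$. Also, $a$ is Borel, being a pointwise limit of difference quotients. Hence $a(u)=u\,a(1)=u\Lambda$.

Taking $y=x_i$ and $u=w_i$ gives (3.1). In case (R1), $\Lambda=a'(0)$, and exchanging the two derivatives gives the last claim. □

Thus an extendable function satisfies
$$w_j\,d_{x_i}f=w_i\,d_{x_j}f\qquad\text{whenever }x_i=x_j,\tag{3.2}$$
at every cell without a self-loop. This is what ties the linearization at a synchronous state to the adjacency matrix. The last part of the lemma gives a constraint of a different kind.

**Example 3.3.** Take phase oscillators and a cell with weights $(1,1,-1)$. Let
$$f=\sin(\theta_1+\theta_2-\theta_3-\theta),$$
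a term of the type found in higher-order phase reductions [1]. For integer weights, $\sum_iw_i\theta_i$ modulo $2\pi$ depends only on $\mu$, so $f$ is admissible. It also satisfies (3.2).

Suppose that $f$ is extendable, and put $\theta_2=\theta_3=y$. Then $\mu=\delta_{\theta_1}$ for every $y$, and (3.1) gives $\Lambda=\cos(\theta_1-\theta)\,dy$. For $\theta_1=\theta$ this form is not exact on the circle, which contradicts Lemma 3.2. □

## 4. Reconstruction from basis components

Let $\mathcal W$ be a finite set of real weight vectors, such as those of a network. We denote the length of $\mathbf w$ by $n(\mathbf w)$.

### 4.1. Weighted power sums

Regard $p_j=\sum_iw_iz_i^j$, for $j\ge0$, as a function of $\mathbf w\in\mathcal W$ and $\mathbf z\in\mathbb R^{n(\mathbf w)}$. We define $N(\mathcal W)$ as the least $N\geq 0$ such that $p_1^{N+1}$ is a linear combination of products of at most $N$ of the $p_j$. The coefficients must be the same for all $\mathbf w\in\mathcal W$.

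### 4.2. Node sequences

A **node sequence** of length $\ell$ is a list of measures
$$\lambda_k=\sum_{j=1}^kc_{kj}\,\delta_{y_j},\qquad 0\le k<\ell,$$
with constant weights $c_{kj}$ and variable states $y_j$. In particular, $\lambda_0=0$. Given $\mu$, it defines finitely supported measures on $\mathbb X^k$, for $k\le\ell$, by
$$\Omega_k=(\mu-\lambda_0)(dy_1)\,(\mu-\lambda_1)(dy_2)\cdots(\mu-\lambda_{k-1})(dy_k),$$
where $y_k$ is integrated first. The mass of $\Omega_k$ at $\mathbf y$ is $\prod_j(\mu-\lambda_{j-1})(\{y_j\})$.

When the product is multiplied out, each Dirac factor identifies two variables. Hence
$$\int K\,d\Omega_k=\int K\,d\mu^{\otimes k}+\sum_{j<k}\ \sum_{\sigma\in[j]^k}a_{j,\sigma}\int K(\mathbf y_\sigma)\,d\mu^{\otimes j}(\mathbf y),\tag{4.1}$$
with constants $a_{j,\sigma}$ that depend only on the node sequence.

### 4.3. Exact finite order

**Theorem 4.1.** *The number $N=N(\mathcal W)$ exists, and $N<e\sum_{\mathbf w\in\mathcal W}n(\mathbf w)!$. Moreover:*

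1. *Let $\hat f$ be regular, with the entries of $\mathcal W$ in $\mathcal M$. There are smooth kernels $K_0,\dots,K_N$ such that (2.2) holds for all $\mathbf w\in\mathcal W$ and all states. Each $K_k(x;\cdot)$ is obtained from $\hat f(x;\cdot)$ by a fixed linear operator.*
2. *In case (R1), there are compactly supported distributions $\nu_k$ on $\mathbb R^k$, depending only on $\mathcal W$, such that one can take*
$$K_k(x;\mathbf y)=\nu_k\big[\mathbf t\mapsto\hat f(x;\mathbf t,\mathbf y)\big].\tag{4.2}$$
3. *For $\mathbb X=\mathbb R$, item 1 fails if $N$ is replaced by a smaller number.*

The proof rests on three lemmas, which are proved in Appendix A. The second is Berele's recursion [2, Section 4], rewritten in terms of nodes.

**Lemma 4.2.** *For every regular $\Phi(z;\mu)$ there is $\Phi'(z,y;\mu)$, regular in the same sense with parameters $(z,y)$, such that*
$$\Phi(z;\mu)=\Phi(z;0)+\int\Phi'(z,y;\mu)\,d\mu(y).$$
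*The map $\Phi\mapsto\Phi'$ is linear and acts at fixed $z$. In case (R1), one can take*
$$\Phi'(z,y;\mu)=\int_0^1\mathsf D_y\Phi(z;s\mu)\,ds.$$

**Lemma 4.3.** *There is a node sequence of length $\ell<e\sum_{\mathbf w\in\mathcal W}n(\mathbf w)!$ such that $\Omega_\ell=0$ for all $\mathbf w\in\mathcal W$, all state sets and all states. Each $c_{kj}$ is zero or an entry of a vector in $\mathcal W$.*

**Lemma 4.4.** *If $N=N(\mathcal W)$ exists, there are constants $b_{j,\sigma}$ such that, for all $\mathbf w\in\mathcal W$, all states and every function $K$,*
$$\int K\,d\mu^{\otimes(N+1)}=\sum_{j\le N}\ \sum_{\sigma\in[j]^{N+1}}b_{j,\sigma}\int K(\mathbf y_\sigma)\,d\mu^{\otimes j}(\mathbf y).$$

*Proof of Theorem 4.1.* Take the nodes of Lemma 4.3. Apply (4.1) with $\mathbb X=\mathbb R$, $k=\ell$ and $K=y_1\cdots y_\ell$. Since $\Omega_\ell=0$, this writes $p_1^\ell$ as a combination of shorter products. Hence $N<\ell$.

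Put $\Phi_0=\hat f$. Suppose that a regular $\Phi_k(z;\mu)$ is given, where $z=(x,y_1,\dots,y_k)$ and $k<\ell$. The function $\Psi(z;\kappa)=\Phi_k(z;\lambda_k+\kappa)$ is regular, because $\lambda_k$ has constant weights and its states are parameters. For the same reason, so is
$$\Phi_{k+1}(z,y_{k+1};\mu):=\Psi'(z,y_{k+1};\mu-\lambda_k).$$
Lemma 4.2 gives
$$\Phi_k(z;\mu)=\Phi_k(z;\lambda_k)+\int\Phi_{k+1}(z,y_{k+1};\mu)\,(\mu-\lambda_k)(dy_{k+1}).$$
Successive substitution yields, for every $\mu$,
$$\hat f(x;\mu)=\sum_{k<\ell}\int\Phi_k(x,\mathbf y;\lambda_k)\,d\Omega_k+\int\Phi_\ell(x,\mathbf y;\mu)\,d\Omega_\ell.\tag{4.3}$$

For $\mathbf w\in\mathcal W$, the last term is zero. The other integrands are smooth and do not involve $\mu$. By (4.1), they give an expression (2.2) of order less than $\ell$.

In any term of order greater than $N$, apply Lemma 4.4 to the first $N+1$ variables. This lowers the order, and the new kernels are still smooth. Repeating the step proves item 1.

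For item 2, let $S_k=\{s_0,\dots,s_k\ge0,\ \sum_js_j=1\}$, with the measure $ds_1\cdots ds_k$. In case (R1),
$$\Phi_k(x,\mathbf y;\mu)=\int_{S_k}\mathsf D_{y_1}\cdots\mathsf D_{y_k}\hat f\big(x;s_0\lambda_0+\dots+s_{k-1}\lambda_{k-1}+s_k\mu\big)\,ds.\tag{4.4}$$
This follows by induction. Indeed,
$$\Phi_{k+1}(z,y_{k+1};\mu)=\int_0^1\mathsf D_{y_{k+1}}\Phi_k\big(z;(1-t)\lambda_k+t\mu\big)\,dt.$$
The derivative produces a factor $s_k$, which is the Jacobian of $(s_k,t)\mapsto(s_k(1-t),s_kt)$.

At $\mu=\lambda_k$, all measures in (4.4) are carried by $y_1,\dots,y_k$. So $\Phi_k(x,\mathbf y;\lambda_k)$ is a fixed compactly supported distribution applied to $\hat f(x;\cdot,\mathbf y)$. The remaining steps only substitute $\mathbf y_\sigma$ for $\mathbf y$ and take linear combinations. These preserve the form (4.2), since
$$\hat f(x;\mathbf t,\mathbf y_\sigma)=\hat f(x;\sigma_*\mathbf t,\mathbf y),\qquad(\sigma_*\mathbf t)_j=\sum_{\sigma(l)=j}t_l.$$

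For item 3, suppose that $\hat f=(\sum_iw_ix_i)^{m+1}$ is represented on $\mathcal W$ by smooth kernels of order at most $m$. Fix $x$ and compare the Taylor terms of degree $m+1$ at $\mathbf x=0$. This writes $p_1^{m+1}$ as a combination of products of at most $m$ power sums, so $m\ge N$. □

**Example 4.5.** For a cell with weights $(a,b)$, Lemma 4.3 gives the nodes
$$0,\quad a\delta_{y_1},\quad a\delta_{y_1}+b\delta_{y_2},\quad b\delta_{y_1},\quad b\delta_{y_1}+a\delta_{y_4}.$$
Here $N\le3$, by the following identity (see [12] and [2, Section 3]), which can be checked by expansion:
$$p_1^4=2(a+b)p_1^2p_2-4ab\,p_1p_3-(a^2-ab+b^2)p_2^2+ab(a+b)p_4.$$
For the weights $(1,-1)$, one valid choice of kernels is, omitting $x$,
$$K_0=\hat f(0),\qquad K_1=\mathsf D_{y_1}\hat f(0),\qquad K_2=-\tfrac12\hat f(\delta_{y_1}-\delta_{y_2}),$$
$$K_3=-\tfrac12\int_0^1\mathsf D_{y_3}\hat f\big(s(\delta_{y_1}-\delta_{y_2})\big)\,ds.$$
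To verify this, put $h(s)=\hat f(s\mu)$. The four terms of (2.2) are
$$h(0),\qquad h'(0),\qquad\frac{h(1)+h(-1)}2-h(0),\qquad\frac{h(1)-h(-1)}2-h'(0),$$
and their sum is $h(1)$. □

**Remark 4.6.** With several input types, or with vector weights, the input is a tuple of scalar measures. Apply item 1 to the first measure, treating the states in the others as parameters. The resulting kernels are regular oracle components of the remaining measures, so the process can be repeated. Since the construction is linear at fixed $x$, it also applies to outputs in the tangent space at $x$. □

## 5. Extendable functions

In this section $\mathcal M=\mathbb R$, and $N=N(\mathcal W)$ for the set $\mathcal W$ of weight vectors of the network.

### 5.1. Arbitrary weights

**Theorem 5.1.** *Let $m=\max(N,\max_cn_c)$. For $f\colon\mathbb D\to\mathbb R$, the following are equivalent:*

1. *$f$ is extendable.*
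2. *$f$ is the evaluation of a smooth oracle component truncated at $m$.*
3. *$f$ is the evaluation of (2.2), with smooth kernels $K_0,\dots,K_N$.*

*If $\mathbb X=\mathbb R^d$, they are also equivalent to:*

4. *$f$ is the evaluation of a state-smooth oracle component that is Borel in the weights.*

*Proof.* Clearly 3 implies 1, and 1 implies 2 and 4. By Theorem 4.1, 4 implies 3. It remains to show that 2 implies 3.

Let $\hat f$ be smooth and truncated at $m$. Since $m\ge N$, formula (4.2) still defines smooth kernels. Fix a cell with weights $\mathbf w\in\mathbb R^n$ and states $(x,\mathbf x)$. Then
$$h\Big(\sum_iu_i\delta_i\Big):=\hat f(x;\mathbf u,\mathbf x)$$
is an untruncated smooth oracle component on the finite state space $[n]$. The distributions $\nu_k$ do not depend on the state space. Theorem 4.1, applied to $h$, therefore gives
$$\hat f(x;\mathbf w,\mathbf x)=\sum_{k\le N}\sum_{\phi\in[n]^k}w^\phi\,\nu_k\Big[\mathbf t\mapsto h\Big(\sum_lt_l\delta_{\phi(l)}\Big)\Big].$$
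We have $h(\sum_lt_l\delta_{\phi(l)})=\hat f(x;\mathbf t,\mathbf x_\phi)$, since both sides evaluate $\hat f$ at the same input measure with at most $m$ inputs. Hence each summand is $w^\phi K_k(x;\mathbf x_\phi)$. □

Thus all constraints that arbitrarily large in-neighborhoods place on a network already arise from $m$ inputs. The in-degree itself is not enough.

**Example 5.2.** Let $\mathbb X=\mathbb R$ and $n\ge2$. Define
$$\hat f=\prod_iw_i\prod_{i<j}(w_i-w_j)(x_i-x_j)$$
on $n$ inputs, and $\hat f=0$ on fewer. This is a smooth oracle component truncated at $n$. For distinct positive weights, $\partial_1\hat f=-\partial_2\hat f\ne0$ at a generic point of $x_1=x_2$, which violates (3.2).

Together with Example 4.5, this shows that for a cell with two distinct positive weights, the number of inputs needed in item 2 is exactly three. □

For $\mathbb X\subseteq\mathbb R^d$ and a multi-index $\alpha$, the **moment** $p_\alpha$ is the additive coupling $\sum_iw_ix_i^\alpha$.

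**Corollary 5.3.** *Let the state spaces be Euclidean, and let $f$ be polynomial on each $\mathbb D_c$. Then $f$ is extendable if and only if it is given, on all cells, by a single polynomial in $x$ and the moments.*

*Proof.* If $f$ is extendable, replace the kernels in item 3 by their Taylor polynomials at the origin of degree $\deg f$. The converse is immediate. □

**Example 5.4.** The conditions (3.2) are not sufficient, even for $\mathbb X=\mathbb R$ and positive weights. For the weights $(1,2,4)$ every function is admissible. The translation-invariant quintic forms in $x_1,x_2,x_3$ have dimension $6$, and (3.2) imposes three linear conditions on them.

Such a form is determined by its restriction to the plane $p_1=0$. If it is extendable, Corollary 5.3 puts this restriction in the span of $p_5$ and $p_2p_3$. So the solutions of (3.2) have dimension at least $3$, and the extendable ones have dimension at most $2$. □

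### 5.2. Weights without cancellation

A network has **no cancellation** if no nonempty subset of the edges entering one cell has total weight zero. Positive weights are an example.

We use the following theorem of Bierstone and Milman [4]; see also [5, Section 1]. Let $\Pi$ be a proper real analytic map from a real analytic manifold to a Euclidean space, with semialgebraic image. Then the functions $G\circ\Pi$ with $G$ smooth form a closed subspace in the $C^\infty$ topology. This subspace consists exactly of the **formal composites**: the smooth $f$ such that, for each fiber of $\Pi$, some smooth $G$ makes $f-G\circ\Pi$ flat on that fiber.

**Theorem 5.5.** *Suppose that the network has no cancellation. Let $\mathbb X_0$ and $\mathbb X$ be closed semialgebraic analytic submanifolds of Euclidean spaces, such as Euclidean spaces, spheres or tori. There is an integer $q$ such that, with*
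$$\Pi=\big(x,(p_\alpha)_{|\alpha|\le q}\big),$$
*the following are equivalent for a smooth $f\colon\mathbb D\to\mathbb R$:*

1. *$f$ is extendable.*
2. *$f=G\circ\Pi$ for some smooth $G$.*
3. *$f$ is a formal composite with $\Pi$.*

*The fibers of $\Pi$ are finite. Each consists of the points of $\mathbb D$ with a given own state and input measure.*

*Proof.* We first recall the finite generation argument of [17, 18]. Let $n=\max_cn_c$. Suppose that, at some cell, $\sum_iw_iz_i^j=0$ for $1\le j\le n$, with $z_i\in\mathbb C$. By the Vandermonde determinant, the weights carried by each nonzero value of the $z_i$ add to zero. As there is no cancellation, all $z_i$ vanish.

Apply this to each coordinate. The homogeneous polynomials $p_\alpha$ with $1\le|\alpha|\le n$ then have only the trivial common zero on each $(\mathbb C^d)^{n_c}$. Hence the polynomial functions on $\bigsqcup_c(\mathbb R^d)^{n_c}$ form a finite module over the algebra generated by these moments.

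The algebra of all moments is a submodule. It is therefore generated by the $p_\alpha$ with $|\alpha|\le q$, for some $q\ge n$. It follows that $\Pi$ is proper and has the stated fibers. Its image is semialgebraic by the Tarski–Seidenberg theorem [6].

The theorem of Bierstone and Milman now applies, after multiplying the $\mathbb D_c$ by tori to equalize their dimensions. It shows that 2 and 3 are equivalent, and clearly 2 implies 1.

Assume 1. By Theorem 5.1, $f$ is given by finitely many smooth kernels. Extend them to the ambient spaces and approximate them by polynomials in the $C^\infty$ topology. Polynomial kernels give polynomials in $x$ and the moments, hence polynomials in $\Pi$. Since the composites form a closed subspace, 2 follows. □

Without cancellation, then, all non-pairwise terms of a smooth oracle component arise from one nonlinearity applied to finitely many pairwise sums.

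**Example 5.6.** With cancellation, extendability cannot in general be decided from Taylor series at finite sets of points. Take $f$ from Example 3.3 and any finite set of configurations. Choose a smooth real function $\chi$ on the circle that agrees with a branch of the angle near all their coordinates. The smooth oracle component $\sin(\sum_iw_i\chi(\theta_i)-\theta)$ agrees with $f$ near these configurations. Nevertheless, $f$ is not extendable. □

## 6. Finitely generated monoids

For a general monoid, only smoothness in the states has a meaning. Example 3.3 shows that the conclusion of Theorem 4.1 then fails on the circle, already for $\mathcal M=\mathbb Z$. For Euclidean state spaces there is a complete answer.

**Theorem 6.1.** *For a finitely generated commutative monoid $\mathcal M$, the following are equivalent:*

1. *For every $\mathbb X=\mathbb R^d$ and every network, each state-smooth oracle component has the same evaluation as one of the form (2.1) with state-smooth $B_k$.*
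2. *$\mathcal M\cong\mathbb N_0^r\times\mathbb Z^s$ for some $r,s\ge0$.*

*Proof.* Assume 2. As in Remark 4.6, we treat one factor at a time. A factor $\mathbb Z$ is covered by case (R2) of Theorem 4.1.

For a factor $\mathbb N_0$, split every edge into edges of weight one. The coupling decomposition [16, Section 3] gives
$$\hat f=\sum_Sf^{|S|}(x;\mathbf 1,\mathbf x_S),$$
summed over the subsets $S$ of these edges. Each $f^k$ is an alternating sum of values of $\hat f$, so it is state-smooth. On the network, $|S|$ is bounded by the largest total weight.

The sum over $|S|=k$ equals $\frac1{k!}\int f^k(x;\mathbf 1,\mathbf y)\,d\Omega_k$ for the nodes $\lambda_j=\delta_{y_1}+\dots+\delta_{y_j}$. By (4.1), it has the required form.

Now assume 1. For $a\ne b$ in $\mathcal M$, the indicator of "the total weight is $a$" is a state-smooth oracle component. Apply 1 to two single-input cells with weights $a$ and $b$. Some $B_k$, at fixed states, must differ at $(a,\dots,a)$ and $(b,\dots,b)$. Changing one argument at a time, we obtain a homomorphism $\mathcal M\to\mathbb R$ that separates $a$ from $b$.

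Hence $\mathcal M$ embeds in a real vector space. Its group $U$ of invertible elements is then free, with a basis $v_1,\dots,v_s$. The quotient $\bar{\mathcal M}=\mathcal M/U$ is cancellative, and no nonempty sum of its nonzero elements vanishes.

Choose $u_1,\dots,u_r\in\mathcal M$ whose classes form a minimal generating set of $\bar{\mathcal M}$. If $r=0$ we are done. No $\bar u_i$ is a sum of two nonzero elements. Otherwise, expanding that sum in the generators would either make $\bar u_i$ redundant or, after canceling $\bar u_i$, give a nonempty sum equal to zero.

Take $\mathbb X=\mathbb R^r$, and let $\bar\mu$ be the input measure reduced modulo $U$. Define
$$\hat f(\mu)=\begin{cases}\det(y_1,\dots,y_r)&\text{if }\bar\mu=\sum_i\bar u_i\delta_{y_i}\text{ with distinct }y_i,\\0&\text{otherwise.}\end{cases}$$
If the nonzero entries of $\bar{\mathbf w}$ are $\bar u_1,\dots,\bar u_r$, each occurring once, then $\hat f$ is the determinant of the corresponding states. For every other $\mathbf w$ it vanishes identically, by the two properties of $\bar{\mathcal M}$ just noted. So $\hat f$ is state-smooth.

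Consider a cell with weights $\mathbf w=(u_1,\dots,u_r,v_1,\dots,v_s)$, on which $f=\det(x_1,\dots,x_r)$. For $\phi\in[r+s]^r$, put
$$C_\phi=\det\big(\nabla_{x_{\phi(1)}},\dots,\nabla_{x_{\phi(r)}}\big)f\,\big|_{\mathbf x=0}.$$
Then $C_{(1,\dots,r)}=r!$, and $C_\phi=0$ unless $\phi$ is a permutation of $[r]$.

Now compute $C_\phi$ from (2.1). By the chain rule, each gradient falls on one of the $k$ state arguments of $B_k$. If two fall on the same argument, the determinant has two equal columns and the term vanishes. In the other terms, $r$ distinct arguments carry the weights $w_{\phi(1)},\dots,w_{\phi(r)}$. After summation, each remaining argument carries the total weight. Hence
$$C_\phi=A(\mathbf w_\phi)$$
for a function $A\colon\mathcal M^r\to\mathbb R$ that is additive in each argument.

Let $h_j(u)$ be $A(u_1,\dots,u_r)/r!$ with $u_j$ replaced by $u$. These homomorphisms vanish on $U$ and satisfy $h_j(u_i)=\delta_{ij}$. The natural surjection $\mathbb N_0^r\times U\to\mathcal M$ is therefore injective. □

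## 7. Conclusion

For smooth cell models with real weights, finitely many basis components account exactly for everything that a finite network can display, and no limit is needed. Two matters remain open. With cancellation, Theorem 5.1 parametrizes the extendable functions, but we have an intrinsic test only for polynomial ones. Also, although $N(\mathcal W)$ is the optimal order, our factorial bound for it is not sharp. A conjecture of Berele and Catoiu [3] would give $N\le2^n-1$ for a single cell with $n$ inputs.

## Appendix A. Auxiliary results for Theorem 4.1

*Proof of Lemma 4.2.* In case (R1),
$$\frac{d}{ds}\Phi(z;s\mu)=\int\mathsf D_y\Phi(z;s\mu)\,d\mu(y).$$
Integration over $[0,1]$ gives the stated formula, and $\Phi'$ is smooth.

In case (R2), let $W=\sum_iw_i$ and $\mu^s=\sum_iw_i\delta_{sx_i}$, both of which depend only on $\mu$. Let $\Lambda$ be the covector that Lemma 3.2 associates with $\Phi$. By (3.1),
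$$\Phi(z;\mu)-\Phi(z;W\delta_0)=\int_0^1\sum_iw_i\,\Lambda(z,sx_i;\mu^s)\cdot x_i\,ds.$$
We may therefore take
$$\Phi'(z,y;\mu)=\frac{\Phi(z;W\delta_0)-\Phi(z;0)}{W}+\int_0^1\Lambda(z,sy;\mu^s)\cdot y\,ds,$$
where the quotient is read as zero when $W=0$. This function is state-smooth. It is Borel in the weights, because derivatives and Riemann integrals are pointwise limits. □

*Proof of Lemma 4.3.* We first treat a single $\mathbf w$, by induction on its length $n$. For $n=0$ we have $\mu=0$, and the single node $\lambda_0=0$ suffices.

For $n\ge1$, let $\mathbf w^{(i)}$ be $\mathbf w$ without its $i$th entry. Begin with $\lambda_0=0$ and append $n$ blocks. The $i$th block is the sequence $(\lambda'_k)$ for $\mathbf w^{(i)}$, written in new variables and shifted by $w_i\delta_{y_1}$. Precisely, if $a$ nodes precede the block, then
$$\lambda_{a+k}=w_i\delta_{y_1}+\lambda'_k(y_{a+1},\dots,y_{a+k}).$$

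Consider the mass $\prod_j(\mu-\lambda_{j-1})(\{y_j\})$ at any point $\mathbf y$. If $y_1$ is none of the $x_i$, the first factor is zero. If $y_1=x_i$, then $\mu-w_i\delta_{y_1}$ is an input measure with weights $\mathbf w^{(i)}$. By induction, the factors of the $i$th block have product zero.

The lengths satisfy $\ell_0=1$ and $\ell_n=n\ell_{n-1}+1$. Hence $\ell_n=\sum_{j\le n}n!/j!<e\,n!$. For the set $\mathcal W$, concatenate the sequences of its elements, each in new variables. □

*Proof of Lemma 4.4.* Keep only the terms of degree $N+1$ in the identity that defines $N$. A product $p_{a_1}\cdots p_{a_j}$ of this degree equals
$$\sum_{\psi\in[n]^j}w^\psi\prod_{l=1}^{N+1}z_{\psi(\sigma(l))}$$
for any $\sigma\in[j]^{N+1}$ whose fibers have sizes $a_1,\dots,a_j$. Distribute its coefficient equally among these $\sigma$. This defines the constants $b_{j,\sigma}$.

For each $\mathbf w\in\mathcal W$, consider the two arrays
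$$w^\phi\qquad\text{and}\qquad\sum_{j,\sigma}b_{j,\sigma}\sum_{\psi\in[n]^j:\ \psi\circ\sigma=\phi}w^\psi,$$
indexed by $\phi\in[n]^{N+1}$. Both are symmetric, and they define the same homogeneous polynomial in $\mathbf z$. Hence they are equal. Multiply by $K(\mathbf x_\phi)$ and sum over $\phi$. □
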